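# Learning Bayesian networks under misspecification: dimension-free guarantees from conditional queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a Bayesian network on a given graph can be fitted, in polynomial time, to a distribution that is only approximately of that form. Existing efficient guarantees for general graphs either deteriorate polynomially with the number of variables or require every parental configuration to have large probability. We remove both restrictions when the learner can evaluate, or sample from, the conditional law of the next variable given the preceding ones. For every graph and every target distribution, a boosting algorithm returns a network on that graph whose squared Hellinger error is within an absolute constant of the best possible. In total variation it achieves error $O(\mathrm{opt}\cdot\log(e/\mathrm{opt}))$. We show that a factor $\log^c(1/\mathrm{opt})$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even when the target is given explicitly. The algorithm extends to imitation learning and to networks with unknown parent sets.

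## 1 Introduction

Complicated distributions are routinely replaced by simpler sequential models. A simulator is summarized by a Bayesian network, a language model by a table of contexts, and an expert by a policy that sees only part of the state. The simpler model is rarely exact. A small fraction of the target's mass may behave arbitrarily, and one atypical sequence can touch many parameters at once. Errors made on different parameters then affect different typical sequences, and a nearly correct model class yields a useless fit.

Statistically, this can be avoided. The estimators of Yatracos (1985) and Baraud, Birgé and Sart (2017) come within a constant factor of the best model, in total variation and Hellinger distance respectively. They are not known to be efficiently computable for Bayesian networks.

Efficient methods give weaker guarantees. Cheng, Diakonikolas, Kane and Stewart (2018) and Cheng and Lin (2021) learn binary networks on a known graph from $\eta$-corrupted samples. Their error is $O(\eta\sqrt{\log(1/\eta)})$ times a polynomial in $1/\alpha$ and $1/c$. Here $\alpha$ is the smallest probability of a parental configuration, and all table entries lie in $[c,1-c]$. These bounds are vacuous for networks with rare configurations or deterministic nodes.

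For sequences of length $n$, Rohatgi, Block, Huang, Krishnamurthy and Foster (2025) show that next-token objectives amplify squared Hellinger error by $\Omega(n)$, including objectives used in interactive imitation learning. Given the target's next-token probabilities, they obtain a factor $\widetilde O(n)$. Jiang, Zhang, Li and Cai (2026) obtain $O(\min\{d,\sqrt n\})$ from samples for bounded $d$-dimensional autoregressive linear models. They also show that efficient proper learners for that class cannot achieve $o(\sqrt n)$.

We ask whether an efficient learner can be free of both the dimension and the conditions on the tables. We answer this when the learner has conditional access to the target. Such access is available in distillation, and is an established model in distribution testing and sequence learning (Bhattacharyya and Chakraborty, 2018; Mahajan et al., 2023; Liu and Moitra, 2025). The answers come from the misspecified target itself, so most answers about a given parameter may be misleading. The problem with independent samples alone is not settled here.

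Our approach charges each sequence the sum of its local errors, truncated at one. The truncation lets the learner give up on atypical sequences, but makes the objective non-convex. To optimize it, each sequence divides a unit budget among its positions, and the error at a position is capped at its share. Fitting under these caps separates over the rows of the tables. The shares are updated multiplicatively, and the output is a median of the successive fits. A hardness result then shows that the resulting guarantee in total variation is optimal up to the exponent of the logarithm.

Section 2 describes the boosting framework, and Section 3 specifies the losses and model classes. Section 4 states the guarantees and the lower bound. Section 5 contains an example and a discussion. Proofs are in Appendix A.

## 2 Cap Boost

An *episode* is a sequence $z=(s_1,a_1,\dots,s_n,a_n)$ of states from finite sets and actions $a_i\in\{0,1\}$. The state $s_i$ records the entire past. States are generated by a fixed mechanism, which need not be known. A *policy* $f$ assigns to each state the probability $f(s)$ of action $1$, and induces a law $P_f$ on episodes. For a distribution on $\{0,1\}^n$, the state is simply the prefix $(a_1,\dots,a_{i-1})$.

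The target is $P=P_p$ for an arbitrary policy $p$. We observe $N$ independent episodes from $P$, together with the values $p(s_{ji})$ at their states. Corollary 3 replaces these values by conditional samples. We write

$$
\mathrm H^2(P,Q)=\tfrac12\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2,\qquad \mathrm{TV}(P,Q)=\tfrac12\sum_z|P(z)-Q(z)|.
$$

For a class $\mathcal F$ of policies, $\mathrm{opt}_{\rm H}$ and $\mathrm{opt}_{\rm TV}$ are the infima of $\mathrm H^2(P,P_f)$ and $\mathrm{TV}(P,P_f)$ over $f\in\mathcal F$.

Let $\Lambda$ be a finite set of positive scales with $\sum_{\lambda\in\Lambda}\lambda\le1$. For each scale, let $\psi_\lambda(p,q)\ge0$ be a local loss which, for fixed $p$, is a nondecreasing function of $|q-p|$. Define

$$
S_\lambda(z,f)=\sum_{i=1}^n\psi_\lambda\big(p(s_i),f(s_i)\big),\qquad
\phi(z,f)=\sum_{\lambda\in\Lambda}\lambda\min\{1,S_\lambda(z,f)\}\in[0,1].
$$

The risk is $R(f)=\mathbb E_P\,\phi(z,f)$, and $\widehat R(f)$ is its empirical version.

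The truncation couples all positions of an episode. To decouple them, observe that for nonnegative $x_1,\dots,x_n$ and any probability vector $\beta$,

$$
\sum_i\min\{x_i,\beta_i\}\le\min\Big\{1,\sum_i x_i\Big\}.\tag{1}
$$

Equality holds when $\beta$ is proportional to $x$. The algorithm searches for suitable caps $\beta$, separately for each episode and scale.

**Algorithm 1 (Cap Boost).** Start with weights $w_{j\lambda i}=1$. For $t=1,\dots,T$:

1. Set $\beta_{j\lambda i}=w_{j\lambda i}/\sum_{i'}w_{j\lambda i'}$.
2. Choose $f_t\in\mathcal F$ minimizing
$$
\sum_{j,\lambda,i}\lambda\min\big\{\psi_\lambda(p(s_{ji}),f(s_{ji})),\ \beta_{j\lambda i}\big\}.\tag{2}
$$
3. Double each $w_{j\lambda i}$ for which $\psi_\lambda(p(s_{ji}),f_t(s_{ji}))>\beta_{j\lambda i}$.

Draw an odd number $r$ of the policies $f_1,\dots,f_T$ independently and uniformly. Output their pointwise median $g$.

Multiplicative updates go back to Littlestone and Warmuth (1994). Boosting a median is due to Kégl (2003), and Hanneke, Kontorovich and Sadigurschi (2019) sparsify it by sampling. In Algorithm 1 the weights are normalized within each episode, and they act as caps on the loss.

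## 3 Robust algorithms for sequential models

### 3.1 A family of local losses

For $0<\lambda\le1$ and $x,y\ge0$, put

$$
\Psi_\lambda(x,y)=\frac{(y-x)^2}{\lambda^2x+\lambda|y-x|},\qquad
\psi_\lambda(p,q)=\Psi_\lambda(p,q)+\Psi_\lambda(1-p,1-q),\tag{3}
$$

with $\Psi_\lambda(0,0)=0$. This loss increases with $|q-p|$. It is roughly quadratic for relative errors below $\lambda$ and linear beyond. It stays finite at deterministic policies.

For Hellinger distance we use $\Lambda=\{1\}$ and call the risk $R_{\rm H}$. For total variation we use $\Lambda=\{2^{-1},\dots,2^{-J}\}$ and call it $R_{\rm TV}$.

### 3.2 Tabular models

A *tabular class* is specified by an efficiently computable map from states to $m$ rows. Its policies assign an arbitrary probability to each row. A row may be visited many times in one episode. Examples are Markov models of fixed order, probabilistic automata with known transitions, and policies with state aggregation. A binary Bayesian network is tabular, with one row for each node and parental configuration. Conditional queries then follow a topological order of the graph.

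Larger alphabets reduce to this case. A distribution on $A$ symbols is described by the $A-1$ branching probabilities of a balanced binary tree. Codewords can be padded by zeros that use a separate row and are deleted from the output.

When the entries are restricted to a grid, (2) is minimized by trying every grid value in each row separately. Moreover, a median of tabular policies belongs to the same class. Cap Boost is therefore efficient and proper for these models.

## 4 Theoretical considerations

We first bound the empirical risk of the algorithm. We then compare the risk with the two distances and combine these results. Throughout, $C$ denotes an absolute constant, and

$$\omega(t)=t\ln(e/t)\quad(0<t\le1),\qquad \omega(0)=0,\qquad\omega(t)=1\quad(t>1).$$

This function is nondecreasing and concave, hence subadditive.

### 4.1 Numerical convergence

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$, $T\ge3\varepsilon^{-1}\log_2(2n)$, and let $r\ge18\ln(6n/(\varepsilon\delta))$ be odd. For every data set and every finite class $\mathcal F$, with probability at least $1-\delta/3$,*

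$$\widehat R(g)\le\tfrac92\min_{f\in\mathcal F}\widehat R(f)+2\varepsilon .$$

The comparison is with the global minimum of the non-convex risk. The algorithm accesses $\mathcal F$ only through objectives that are sums over single positions, and the number of rounds is logarithmic in $n$.

### 4.2 Robustness of the risk

**Theorem 2.** *For any two policies $p$ and $f$,*

$$\tfrac1{12}\,\mathrm H^2(P,P_f)\le R_{\rm H}(f)\le160\,\mathrm H^2(P,P_f),$$

$$\tfrac18\,\mathrm{TV}(P,P_f)-2^{-J}\le R_{\rm TV}(f)\le60\,\omega\big(\mathrm{TV}(P,P_f)\big).$$

The upper bounds say that a good model has small risk, however it behaves on exceptional episodes. The first comparison is a discrete form of classical estimates for the Hellinger process (Jacod and Shiryaev, 2003); see also Foster, Han, Qian and Rakhlin (2024). The second uses a martingale decomposition in the manner of Davis (1970) and a weak-type estimate in the manner of Burkholder (1966). We prove both in full.

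### 4.3 Statistical guarantees

Let $\mathcal G$ be the set of medians of $r$ members of $\mathcal F$. Then $|\mathcal G|\le|\mathcal F|^r$, and $\mathcal G=\mathcal F$ for a tabular class on a grid.

**Theorem 3.** *Take $T$ and $r$ as in Theorem 1, $J=\lceil\log_2(1/\varepsilon)\rceil$, and $N\ge8\varepsilon^{-1}\ln(3|\mathcal G|/\delta)$. For every target $P$, the two versions of Cap Boost satisfy, respectively and with probability at least $1-\delta$,*

$$\mathrm H^2(P,P_g)\le C(\mathrm{opt}_{\rm H}+\varepsilon),\qquad
\mathrm{TV}(P,P_g)\le C\big(\omega(\mathrm{opt}_{\rm TV})+\varepsilon\big).\tag{4}$$

Below, $\widetilde O$ hides factors polynomial in the logarithms of $n$, $m$, $1/\varepsilon$ and $1/\delta$.

**Corollary 1 (known graph).** *Let $\mathcal F$ be all Bayesian networks on a given graph with $n$ nodes and $m$ table entries, or any tabular class with $m$ rows. Either guarantee in (4) is achieved by a member of $\mathcal F$, using $\widetilde O(m/\varepsilon)$ episodes and time polynomial in $n$, $m$, $1/\varepsilon$ and $\log(1/\delta)$.*

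In particular, suppose that $P$ is within total variation $\eta$ of some network on the graph. That network is recovered to error $O(\eta\log(e/\eta)+\varepsilon)$. There is no condition on depth, balance or the probabilities of parental configurations.

**Corollary 2 (unknown structure).** *Let $r=O(\log(n/(\varepsilon\delta)))$ be as above. The guarantees (4) also hold in the following cases.*

*(a) $\mathcal F$ consists of all binary networks of in-degree at most $k$ that respect the given order. The time is $\mathrm{poly}(n^{k+1},1/\varepsilon,\log(1/\delta))$. The output has in-degree at most $kr$, with each conditional stored as a median of $r$ tables.*

*(b) $\mathcal F$ consists of all binary variable-order Markov models whose context tree has at most $m$ leaves. The time is polynomial, and the output has at most $rm$ leaves.*

**Corollary 3 (other forms of access).** *Let $P$ be a distribution on strings of length $n$ over alphabets of size at most $A$.*

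*(a) Corollaries 1 and 2 remain valid if the learner can only draw the next symbol given a prefix of positive probability. It suffices to make $\widetilde O(n^2A^2/\varepsilon^2)$ draws at each visited prefix.*

*(b) Suppose the learner has only an estimate $\widetilde P$ with efficiently computable conditionals. Then the same corollaries hold with $\mathrm{opt}_{\rm H}+\mathrm H^2(P,\widetilde P)$ and $\mathrm{opt}_{\rm TV}+\mathrm{TV}(P,\widetilde P)$ in place of the two optima.*

By (b), any improper learner with computable conditionals can be made proper for Bayesian networks at a constant cost in Hellinger distance.

### 4.4 A computational limit in total variation

The logarithm in (4) is absent from the guarantee of Yatracos (1985). For efficient algorithms, some power of it is necessary.

**Theorem 4.** *There are a constant $c>0$ and arbitrarily small constants $\eta>0$ for which the following problem is NP-hard. The input is a graph of in-degree two with polynomial-size alphabets, and an explicitly listed distribution $P$ of polynomial-size support. The task is to distinguish*

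$$\mathrm{opt}_{\rm TV}\le\eta\qquad\text{from}\qquad\mathrm{opt}_{\rm TV}\ge\eta\ln^c(1/\eta).$$

For such $P$, conditional queries can be answered, and the error of any network computed, in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time proper learner therefore guarantees error $\varphi(\mathrm{opt}_{\rm TV})+\varepsilon$ for a nondecreasing $\varphi(t)=o(t\ln^c(1/t))$. Thus Hellinger distance admits an efficient constant-factor guarantee and total variation does not.

## 5 An example and discussion

### 5.1 Rare parental configurations

Let a root $U$ equal $0$ with probability $\eta=2/b$, and otherwise be uniform on $\{1,\dots,b\}$. It has children $V_i=\mathbf 1\{U\in\{0,i\}\}$, and each $V_i$ has a child $X_i$. Under $P$, let $X_i=\mathbf 1\{U=i\}$. The network with $X_i=V_i$ has total variation error $\eta$.

Most episodes with $V_i=1$ have $U=0$. Maximum likelihood therefore gives $X_i=1$ probability at most $1/2$ in that row, and its error is at least $(1-\eta)/2$. Taking the median of the target's conditional probabilities in each row is worse still.

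In Cap Boost, an episode with $U=0$ must spread its budget over all $b$ contested rows. An episode with $U=i$ can concentrate its budget on one. The exceptional episodes contribute at most their total mass to (2).

### 5.2 Discussion

Under conditional access, Corollary 1 and Theorem 4 determine the best polynomial-time error for proper learning of Bayesian networks. They do so up to a constant in Hellinger distance, and up to the exponent of the logarithm in total variation. We have not optimized the constants.

Two questions remain open. One is the exact exponent, which lies between $c$ and $1$. The other is whether independent samples suffice for arbitrary graphs and tables. By Corollary 3(b), an improper learner with computable conditionals would be enough.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix an episode and a scale. Let $x_i^t$ be the local loss of $f_t$ at position $i$, and let $\beta_i^t$ be its cap. Put $v_i^t=\mathbf 1\{x_i^t>\beta_i^t\}$ and

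$$A_t=\sum_i\min\{x_i^t,\beta_i^t\}=\langle\beta^t,v^t\rangle+\sum_{i:\,v_i^t=0}x_i^t .$$

The total weight starts at $n$ and is multiplied by $1+\langle\beta^t,v^t\rangle$ in round $t$. Comparing it with the final weight of position $i$ gives

$$\sum_tv_i^t\le\log_2n+\tfrac32\sum_t\langle\beta^t,v^t\rangle .$$

Hence, for any $b\ge0$ with $\sum_ib_i\le1$,

$$\sum_t\sum_i\min\{x_i^t,b_i\}\le\sum_t\Big(\langle b,v^t\rangle+\sum_{i:\,v_i^t=0}x_i^t\Big)\le\log_2n+\tfrac32\sum_tA_t.\tag{5}$$

Call the episode *central* if, at each of its states, at least $T/3$ of the values $f_t(s)$ are at most $g(s)$ and at least $T/3$ are at least $g(s)$. A randomly drawn value lies strictly below the $\lceil T/3\rceil$-th smallest with probability less than $1/3$, and likewise at the upper end. By Hoeffding's inequality, an episode fails to be central with probability at most $2ne^{-r/18}\le\varepsilon\delta/3$. By Markov's inequality, with probability at least $1-\delta/3$, at most an $\varepsilon$ fraction of episodes fail.

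On a central episode, let $y_i$ be the local loss of $g$. Whichever side of $p(s_i)$ contains $g(s_i)$, at least $T/3$ rounds have $x_i^t\ge y_i$. Apply (5) with $b=y/\max\{1,\sum_iy_i\}$ to get

$$\min\Big\{1,\sum_iy_i\Big\}\le\varepsilon+\frac9{2T}\sum_tA_t .$$

Multiply by $\lambda$, sum over scales, and average over episodes. By the choice of $f_t$ and (1), the resulting average of $A_t$ is at most $\widehat R(f)$ for every $f\in\mathcal F$. Non-central episodes add at most $\varepsilon$. ∎

### A.2 Proof of Theorem 2

Write $Q=P_f$. Expectations are under $P$ unless marked otherwise. At a state, $p_a$ and $q_a$ denote the probabilities of action $a$ under the two policies.

**Upper bounds on the risks.** Let $D_\lambda=\sum_z\Psi_\lambda(P(z),Q(z))$. We claim that

$$\mathbb E\min\{1,S_\lambda\}\le20D_\lambda.\tag{6}$$

Let $F(u)=u^2/(1+|u|)$, so that $F''(u)=2/(1+|u|)^3$. For $x>0$ we have $\Psi_\lambda(x,y)=xF((y-x)/(\lambda x))$. Thus $\Psi_\lambda$ is continuous, convex and homogeneous, and hence subadditive.

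If $|u|\le1/2$, then $F''(u+t)\ge\frac8{27}F''(t)$ for all $t$. Integrating twice,

$$F(u+t)\ge F(u)+F'(u)t+\tfrac8{27}F(t).$$

Suppose $|L-1|\le\lambda/2$ and $p_0,p_1>0$. Take $u=(L-1)/\lambda$ and $t_a=L(q_a-p_a)/(\lambda p_a)$, so that $\sum_ap_at_a=0$. Since $L\ge1/2$, we have $F(Lx)\ge F(x)/4$. Therefore

$$\sum_a\Psi_\lambda(p_a,Lq_a)\ge\Psi_\lambda(1,L)+\tfrac2{27}\sum_a\Psi_\lambda(p_a,q_a).\tag{7}$$

By continuity, (7) also holds when some $p_a$ vanishes.

Call a state $s$ *close* if $P(s)>0$ and $|Q(s)/P(s)-1|\le\lambda/2$. Follow the divergence between the two laws as the episode is revealed. Revealing a state leaves it unchanged, by homogeneity. Revealing an action cannot decrease it, by subadditivity, and at close states (7) applies. Telescoping,

$$\mathbb E\sum_i\psi_\lambda(p(s_i),f(s_i))\,\mathbf 1\{s_i\text{ close}\}\le\tfrac{27}2D_\lambda .$$

The possible first non-close states define disjoint events, and each has $\Psi_\lambda(P(s),Q(s))\ge F(1/2)P(s)=P(s)/6$. By subadditivity, some state is non-close with probability at most $6D_\lambda$. This proves (6).

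Since $\max\{x,y\}\le x+|y-x|\le2\max\{x,y\}$,

$$\tfrac12(\sqrt x-\sqrt y)^2\le\Psi_1(x,y)\le4(\sqrt x-\sqrt y)^2.\tag{8}$$

So $D_1\le8\mathrm H^2(P,Q)$, and $R_{\rm H}\le160\mathrm H^2(P,Q)$.

With $t=\mathrm{TV}(P,Q)$ we have $D_\lambda\le2t/\lambda$. Hence, for $t>0$,

$$R_{\rm TV}\le\sum_{k\ge1}\min\{2^{-k},40t\}\le40t\log_2(1/t)+2t\le60\,\omega(t).$$

For $t=0$ the risk vanishes by (6).

**Lower bound on $R_{\rm H}$.** Let $h_i$ be the squared Hellinger distance between the two action laws at $s_i$. Let $Q'$ follow $f$ at steps with $h_1+\dots+h_i\le1/4$, and follow $p$ afterwards. Let $B\le1/4$ be the sum of $h_i$ over the former steps. Write $L_i'$ for the likelihood ratio of $Q'$ to $P$ after $i$ actions, and put $\Delta=\mathrm H^2(P,Q')$.

Telescope $\Delta=1-\mathbb E\sqrt{L_n'}$. A step that follows $f$ contributes $\sqrt{L'_{i-1}}\,h_i\le(1+L'_{i-1})h_i/2$ in conditional expectation, and the other steps contribute zero. So

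$$\Delta\le\tfrac12\mathbb EB+\tfrac12\mathbb E_{Q'}B .$$

The inequality $Q'\le2P+2(\sqrt{Q'}-\sqrt P)^2$ gives $\mathbb E_{Q'}B\le2\mathbb EB+\Delta$. Thus $\Delta\le3\mathbb EB$.

The laws $Q$ and $Q'$ agree outside the event $E=\{\sum_ih_i>1/4\}$. Also $\sqrt{Q'(E)}\le\sqrt{P(E)}+\sqrt{2\Delta}$. By Cauchy–Schwarz,

$$\mathrm H^2(P,Q)\le\Delta+\sqrt{P(E)Q'(E)}\le2\Delta+\tfrac32P(E)\le12\,\mathbb E\min\Big\{\tfrac14,\sum_ih_i\Big\}.$$

By (8), $\sum_ih_i\le S_1$, so the right side is at most $12R_{\rm H}$.

**Lower bound on $R_{\rm TV}$.** Let $\nu_i$ be the smallest $\lambda\in\Lambda$ for which the first $i$ terms of $S_\lambda$ sum to at most one. Put $\nu_i=1$ if there is none. This sequence is nondecreasing, and $\nu_i$ is determined by $s_i$. Write $\nu=\nu_n$. Summing a geometric series,

$$\nu\le2^{-J}+\sum_{\lambda\in\Lambda}\lambda\,\mathbf 1\{S_\lambda>1\},\qquad\text{so}\qquad\mathbb E\nu\le2^{-J}+R_{\rm TV}.$$

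It remains to prove $\mathrm{TV}(P,Q)\le8\,\mathbb E\nu$.

Let $d_i=|f(s_i)-p(s_i)|$, and let $1+\xi_i$ be the likelihood ratio of the $i$-th action. Call a step with $\nu_i<1$ *small* if $d_i\le\nu_i\min_ap_a$, and *large* otherwise.

- At a large step, $\mathbb E[(\xi_i)_-\mid s_i]=d_i\le2\nu_i\psi_{\nu_i}$.
- At a small step, $|\xi_i|\le1/2$, $\mathbb E[\xi_i\mid s_i]=0$, and $\sigma_i^2:=\mathbb E[\xi_i^2\mid s_i]\le2\nu_i^2\psi_{\nu_i}$.

For each $\lambda\in\Lambda$, the losses $\psi_\lambda$ sum to at most one over the steps with $\nu_i=\lambda$. Summing over dyadic $\lambda\le\min\{\nu,1/2\}$ gives, on every episode,

$$\sum_{\rm large}d_i\le4\nu,\qquad V:=\sum_{\rm small}\sigma_i^2\le\min\big\{\tfrac83\nu^2,\tfrac43\nu\big\}.$$

Let $M_i$ and $V_i$ be the sums of $\xi$ and $\sigma^2$ over small steps up to time $i$. For $\rho>0$, put $u_i=\sqrt{V_i+\rho}$, which is nondecreasing and determined by $s_i$. Then

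$$\mathbb E\frac{M_i^2}{u_i}=\mathbb E\frac{M_{i-1}^2+u_i^2-u_{i-1}^2}{u_i}\le\mathbb E\frac{M_{i-1}^2}{u_{i-1}}+2\,\mathbb E(u_i-u_{i-1}).$$

Sum over $i$, apply Cauchy–Schwarz, and let $\rho\to0$. This yields $\mathbb E|M_n|\le\sqrt2\,\mathbb E\sqrt V$. As $M_n$ has mean zero, $\mathbb E(M_n)_-\le\sqrt{4/3}\,\mathbb E\nu$.

Finally, $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$. For the product over small steps, use $1-x\le-\ln x$ and $\ln(1+\xi)\ge\xi-\xi^2$. We obtain

$$
\begin{aligned}
\mathrm{TV}(P,Q)=\mathbb E\Big(1-\prod_i(1+\xi_i)\Big)_+
&\le P(\nu=1)+\mathbb E\sum_{\rm large}d_i+\mathbb E(M_n)_-+\mathbb EV\\
&\le\big(1+4+\sqrt{4/3}+\tfrac43\big)\mathbb E\nu\le8\,\mathbb E\nu .\qquad∎
\end{aligned}
$$

### A.3 Proof of Theorem 3

Fix $f^*\in\mathcal F$ attaining the relevant optimum. The losses lie in $[0,1]$. Multiplicative Chernoff bounds give, for each fixed $f$,

$$\Pr\{R(f)>2\widehat R(f)+\varepsilon\}\le e^{-N\varepsilon/8},\qquad\Pr\{\widehat R(f)>2R(f)+\varepsilon\}\le e^{-N\varepsilon}.$$

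Apply the first to all of $\mathcal G$ and the second to $f^*$. Together with Theorem 1, they give $R(g)\le18R(f^*)+14\varepsilon$ with probability at least $1-\delta$. Now apply Theorem 2 to $g$ and $f^*$. ∎

### A.4 Proofs of Corollaries 1–3

**Corollary 1.** Encode the symbols in binary as in Section 3.2, and let $n$ now denote the resulting length. Round all entries to multiples of $1/\lceil n/\varepsilon^2\rceil$. Coupling the actions step by step shows that this moves any model by at most $\varepsilon^2$ in total variation.

We have $\mathrm H^2\le\mathrm{TV}$, the distance $\mathrm H$ is a metric, and $\omega(\varepsilon^2)=O(\varepsilon)$. So the rounding affects only the constant in (4). The rounded class has $\mathcal G=\mathcal F$ and $\ln|\mathcal F|=O(m\log(n/\varepsilon))$. Section 3.2 solves (2) in polynomial time, and Theorem 3 applies.

**Corollary 2.** Use the same grid. In (a), the objective (2) separates over nodes. For each node, enumerate its parent sets and optimize each row. Here $\ln|\mathcal F|=O(n2^k\log(n/\varepsilon))$, and a median of $r$ tables depends on at most $kr$ parents.

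In (b), pad histories on the left with zeros. A context has length less than $m$, so at most $nNm$ contexts occur in the data. Dynamic programming over pairs consisting of a context and a number of leaves minimizes (2). Here $\ln|\mathcal F|=O(m\log(n/\varepsilon))$. The median is constant on each leaf of the union of the $r$ trees, which has at most $rm$ leaves.

**Corollary 3.** For (b), run the algorithm with target $\widetilde P$ and use the triangle inequality.

For (a), imagine making $B$ draws at every prefix $s$ of positive probability. Let $\widetilde P$ have the resulting empirical conditionals $\widetilde p$. We can simulate $\widetilde P$ exactly by making and storing these draws when a prefix is first visited. Coupling gives

$$\mathrm{TV}(P,\widetilde P)\le\sum_sP(s)\sum_a|\widetilde p(a\mid s)-p(a\mid s)|.$$

The weights in this sum total at most $nA$. Each difference $X$ satisfies $\mathbb Ee^{BX^2}\le3$, by Hoeffding's inequality. Jensen's and Markov's inequalities then bound the sum by $nA\sqrt{\ln(3/\delta)/B}$ with probability at least $1-\delta$. Choose $B$ to make this at most $\varepsilon/\ln(e/\varepsilon)$, apply (b), and halve $\delta$. ∎

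### A.5 Proof of Theorem 4

We use the PCP theorem with parallel repetition (Raz, 1998), as stated in Dinur, Guruswami, Khot and Regev (2005, Theorem 3.1 of the arXiv version).

> An instance is a bipartite graph with a map $\pi_e:[\ell]\to[\ell]$ on each edge $e=(y,z)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $y$ to that of $z$. For every large constant $G$ there is $\ell=G^{O(1)}$ such that it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $1/(64G^2)$ fraction of edges.

The distribution will test a linear system in $K$ stages. A correct solution will pay in proportion to $\sqrt K$, while violations will pay in proportion to $K$.

**Step 1: linear equations.** The passage to sparse solutions of linear systems follows Arora, Babai, Stern and Sweedyk (1997). Introduce an unknown $u_{v,a}$ for every vertex and label. For each edge $e=(y,z)$, impose

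$$\sum_bu_{z,b}=1,\qquad u_{z,b}-\sum_{a:\,\pi_e(a)=b}u_{y,a}=0\quad(b\in[\ell]).\tag{9}$$

Put $\kappa=1/(4\ell^2)$. If all residuals in (9) are smaller than $\kappa$, then some $u_{z,b}$ exceeds $1/(2\ell)$. Some $a$ with $\pi_e(a)=b$ then has $|u_{y,a}|\ge\kappa$.

Replace each equation $\sum_{i=1}^hc_iu_i=t$ by the *short equations*

$$y_1-c_1u_1=0,\qquad y_i-y_{i-1}-c_iu_i=0\quad(2\le i\le h),\qquad y_h=t,$$

with fresh unknowns $y_i$. An edge has at most $6\ell^2$ short equations. A residual of at least $\kappa$ in (9) forces a residual of at least $\kappa'=\kappa/(\ell+2)$ in one of them.

Write each short equation as $\langle c,u-u^\circ\rangle=0$ on its at most three unknowns. Here $c$ has entries $\pm1$, and $u^\circ=0$ except that $u^\circ=t$ for $y_h=t$. The indicator vector of a satisfying labeling extends to a solution with entries in $\{-1,0,1\}$.

**Step 2: the distribution.** Define the constants

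$$\gamma=\frac12\cdot\frac1{24\ell^2}\cdot\frac1{32}\cdot\frac{\kappa'}5,\qquad K=\Big\lceil\Big(\frac{12G}\gamma\Big)^2\Big\rceil,\qquad\sigma=\frac{2^{-K}}{96K},\qquad w=24\ell\sigma\sqrt K\le\frac12,$$

and put $\alpha_k=2^k\sigma$. A *coin with parameter* $\theta$ takes the value $x\in\{\pm1\}$ with probability $e^{\theta x}/(2\cosh\theta)$.

Choose a constant $M$ such that $M$ independent coins, at least $M/(4\ell)$ of which have $|\theta|\ge\kappa\sigma$, are at total variation at least $1/2$ from fair coins. Hoeffding's inequality provides such an $M$.

The first variable is a *mode*. It is followed by $K$ stages. Stage $k$ consists of a *selector*, one coin for every unknown and every copy $j\in[M]$, and an *exit bit*. Under $P$, any variable not used below is *idle* and takes a default value.

- With probability $w$, the mode is a *probe* $(k,v,a)$. Here $k$ and $a$ are uniform, and $v$ is a uniform endpoint of a uniform edge. All $M$ coins of $u_{v,a}$ in stage $k$ are tossed fairly.
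- Otherwise the mode is *test*, and the stages run in order. In stage $k$, the selector picks an edge, one of its short equations, and a copy $j$, each uniformly. The coins of that equation in copy $j$ are tossed with parameters $\alpha_ku^\circ$, giving a vector $x_k$. A fair exit bit then decides whether all later stages are idle.

Since $K$, $M$ and $\ell$ are constants, $P$ has polynomial-size support.

**Step 3: the graph.** A model may let each variable depend only on its *key*. The mode has a constant key. The key of a selector or coin says whether it is idle. The key of a non-idle exit bit lists all selectors and vectors $x_i$ so far, except that in each stage the outcomes $x_i=c$ and $x_i=-c$ are identified. An idle exit bit has a separate key.

To realize this as a network, add a memory node after each variable. Its parents are that variable and the previous memory node. Under $P$ it stores the current prefix, with one extra symbol reserved for prefixes outside the support. Each variable gets a key node as its only parent, and the key node's parent is the preceding memory node. The in-degree is two and all tables have polynomial size.

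Replacing a model's memory and key tables by the correct deterministic ones can only increase its probabilities on the support of $P$. Since $\mathrm{TV}(P,Q)=\sum_z(P(z)-Q(z))_+$, it suffices to consider models of the keyed form.

**Step 4: satisfiable instances.** Let $u$ be the solution given by a satisfying labeling. Define $Q$ to agree with $P$ on the mode, the selectors and all idle variables. In stage $k$, give each coin the parameter $\alpha_k$ times the value of its unknown. A probe meets a nonzero unknown with probability $1/\ell$. So probes contribute at most $2w/\ell=48\sigma\sqrt K$ to $\|P-Q\|_1$.

In test mode, let $\rho_k$ be the likelihood ratio of $x_k$. Up to a term independent of $x_k$, we have $\ln\rho_k=\alpha_k\langle x_k,u-u^\circ\rangle$. Thus $\rho_k$ takes the same value at $c$ and $-c$, and is determined by the key of the exit bit. The log-probability of a coin is $2$-Lipschitz in its parameter. So $|\ln\rho_k|\le6\alpha_k$ and $|\rho_k-1|\le12\alpha_k$.

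Let $L_{k-1}$ be the likelihood ratio on entering stage $k$, with $L_0=1$. Let $Q$ exit with probability $1/(2L_{k-1}\rho_k)$. Then $P$ and $Q$ agree on every episode that exits, and

$$L_k=2L_{k-1}\rho_k-1 .$$

Put $Y_k=(L_k-1)/2^k$. As long as $0<L_{k-1}\le2$,

$$Y_k-Y_{k-1}=2^{1-k}L_{k-1}(\rho_k-1),\qquad|Y_k-Y_{k-1}|\le48\sigma .$$

By induction, $|L_k-1|\le48k2^k\sigma\le1/2$. The exit probabilities therefore lie in $(0,1)$, and they depend only on the keys.

Condition under $P$ on test mode and on never exiting. Then $Y_k$ is a martingale, so $\mathbb E|Y_K|\le48\sigma\sqrt K$. These episodes contribute at most $2^{-K}\mathbb E|L_K-1|=\mathbb E|Y_K|$ to $\|P-Q\|_1$. Hence

$$\mathrm{opt}_{\rm TV}\le\eta:=48\sigma\sqrt K=2^{-K-1}/\sqrt K .$$

**Step 5: unsatisfiable instances.** Let $Q$ be any keyed model. By continuity, assume that its keyed rows are strictly positive. For pairwise disjoint nonempty events $E$ in the support of $P$,

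$$\|P-Q\|_1\ge\sum_EP(E)\,\mathrm{TV}\big(P(\cdot\mid E),Q(\cdot\mid E)\big).\tag{10}$$

Indeed, let $\Delta_E=\sum_{z\in E}|P(z)-Q(z)|$. Twice the corresponding term on the right is at most $\Delta_E+|P(E)-Q(E)|\le2\Delta_E$.

Fix a stage $k$, and write the parameters of its non-idle coins in copy $j$ as $\alpha_ku^j$. Let $\mathcal L(v)$ be the set of labels $a$ for which $|u^j_{v,a}|\ge\kappa$ in at least $M/(4\ell)$ copies. We distinguish two cases, taking $v$ to be a uniform endpoint of a uniform edge.

*Case 1: $\mathbb E|\mathcal L(v)|\ge G$.* Use one event for each probe $(k,v,a)$ with $a\in\mathcal L(v)$. By the choice of $M$, these contribute at least $wG/(2K\ell)=12G\sigma/\sqrt K$ to (10).

*Case 2: $\mathbb E|\mathcal L(v)|<G$.* At least $3/4$ of the edges have $|\mathcal L(y)|+|\mathcal L(z)|\le8G$. Label each vertex uniformly from its list, or arbitrarily if the list is empty. If the lists of such an edge contain a consistent pair, the edge is satisfied with probability at least $1/(16G^2)$. By soundness, those edges make up at most $1/4$ of all edges. So at least half of all edges have no consistent pair in their lists.

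Fix such an edge. By a union bound over its $2\ell$ label unknowns, in at least half of the copies every unlisted unknown has absolute value below $\kappa$. By Step 1, each of these copies violates a short equation by at least $\kappa'$. The selector therefore picks such a violation with probability at least $1/(24\ell^2)$.

For each history entering stage $k$ and each such selector, use the event consisting of the two episodes that have $x_k=\pm c$ and then exit. Their exit keys are equal, so their $Q$-probabilities differ only through these coins. The conditional probabilities of $x_k=c$ under $P$ and $Q$ are

$$\tfrac12\big(1+\tanh(\alpha_k\langle c,u^\circ\rangle)\big)\qquad\text{and}\qquad\tfrac12\big(1+\tanh(\alpha_k\langle c,u^j\rangle)\big).$$

They differ by at least $\alpha_k\kappa'/5$. This uses $|\langle c,u^\circ\rangle|\le1$, $\alpha_k\le1/96$, and the fact that $\tanh$ is increasing with slope at least $2/5$ on $[-1,1]$.

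Under $P$, test mode with an exit at stage $k$ has probability at least $2^{-k}/2$. Given any selector, $x_k=\pm c$ has probability at least $1/32$. These events thus contribute at least $\gamma\sigma\ge12G\sigma/\sqrt K$ to (10).

The events used for different stages are disjoint. Summing over $k$ gives

$$\mathrm{TV}(P,Q)\ge6G\sigma\sqrt K=G\eta/8 .$$

Finally, $\ln(1/\eta)=O(K)=G^{O(1)}$, and $\eta\to0$ as $G\to\infty$. The gap is therefore at least $\ln^c(1/\eta)$ for some $c>0$ and all large $G$. Rounding $P$ to rational probabilities within total variation $\eta/2$ changes the gap by only a constant factor, which is absorbed by decreasing $c$. ∎
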